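# Synthesizing Causal Benchmarks via Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model of treatment effects would be easy to validate on subjects for whom both potential outcomes are recorded. No study contains such subjects, so they are often simulated. *How many of them can be manufactured from $n$ observational records before they can be told apart from real ones?*

We determine the exact exponent of this number, in every dimension and for all Hölder smoothness levels of the two outcome regressions and the propensity score. With Gaussian outcomes, the exponent is a minimum of five terms, and it depends on the numerical value of the overlap constant. Whenever one outcome regression has smoothness below $d/2$, the optimal benchmark is polynomially larger than any benchmark obtained by labeling a prescribed set of subjects. One source of this gain is a procedure that selects outliers and shrinks them, which carries out an influence function correction without inflating the noise. Binary outcomes have no outliers, and their exponent is set by the median of the three smoothness levels.

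## 1. Introduction

Alaa & van der Schaar (2019) validate a causal inference model in two steps. They first evaluate its loss on a synthesized distribution whose causal effects are known, and then use influence functions to correct the resulting number. Their experiments compare this procedure with a "supervised" validator, which is shown both potential outcomes of each subject.

Their correction repairs one number, and the synthesized data stay biased. A different loss, a subgroup analysis, or an adaptive search over models each needs its own correction. Could we correct the data instead? If a synthetic labeled sample were close in total variation to a real one, then every supervised procedure could be run on it with its guarantees intact. The largest such sample measures how much supervision an observational study is worth.

In this paper, we find that size up to a factor $n^{o(1)}$. Let $\alpha_0\le\alpha_1$ be the smoothness levels of the outcome regressions, $\beta$ that of the propensity score, and $\kappa$ the overlap constant. Put $a_w=2\alpha_w/d$ and $b=2\beta/d$. For Gaussian outcomes, the size is $n^{\gamma_G+o(1)}$, where

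$$\gamma_G=\min\Big\{1,\;\; a_0+b,\;\; (2a_0)\vee(a_1\wedge b),\;\; \frac{1+a_1}{2},\;\; \kappa^2+(1-\kappa^2)(a_0\vee b)\Big\}.\tag{1}$$

For comparison, simulating from a minimax regression fit is guaranteed to work up to the exponent $a_0/(1+a_0)$. We show that no way of labeling a prescribed set of subjects can exceed $a_0$. Every term in (1) is larger than $a_0$ when $a_0<1$.

Our procedure rests on the following approximation, whose error is quadratic in the plug-in bias $\mu-\tilde\mu$:

$$\mathcal N(\mu,1)\;\approx\;(1-\pi)\underbrace{\mathcal N(\tilde\mu,1)}_{\textbf{Plug-in outcome}}+\;\pi\underbrace{\mathcal N\Big(\tilde\mu+\frac{\mu-\tilde\mu}{\pi},\,1\Big)}_{\textbf{Amplified factual outcome}}.\tag{2}$$

Section 3 shows how to sample the second component without knowing $\mu$. Section 4 builds tests that expose any synthetic sample of larger exponent than (1).

### Related Work

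Benchmarks fitted to a given study include Plasmode simulation (Franklin et al., 2014), Synth-Validation (Schuler et al., 2017), RealCause (Neal et al., 2020) and Credence (Parikh et al., 2022). Karim (2026) argues that a close fit of the simulator's distribution need not preserve the ranking of estimators. Our requirement concerns the joint law of the whole sample, and so it transfers the behavior of every decision rule. We know of no earlier rates for it.

A separate literature estimates individual causal quantities, such as the relative error of two models (Gao, 2025) or the treatment effect function (Kennedy et al., 2024). Rough feature densities are known to slow down some problems of this kind (Aronow & Lopatto, 2026; Hou & Li, 2026). In the usual estimation rates, a fixed overlap constant affects only the multiplicative constant.

Our criterion is the deficiency of Le Cam (1964). The smoothness threshold $d/2$ is familiar from asymptotic equivalence (Brown & Low, 1996; Brown & Zhang, 1998; Reiß, 2008), and our main interest is in what happens below it. The closest formulation is sample amplification (Axelrod et al., 2020; 2024), where the input and output have the same distribution. Approximate rejection sampling (Block & Polyanskiy, 2023) changes the distribution, but uses a known density ratio.

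We borrow several ideas. Rejection kernels between statistical models appear in Brennan et al. (2018) and Lou et al. (2024). Low-bias nuisance fits on separate samples are used by Newey & Robins (2018). Indexing outliers on the scale $\sqrt{\log n}$ follows Donoho & Jin (2004). Our converse combines bump priors, as in Robins et al. (2009), with the integration by parts used in tracing arguments (Dwork et al., 2015; Cai et al., 2023).

## 2. Problem Setup

### 2.1. Observational and Labeled Data

A subject has a feature $X\in[0,1]^d$ with density $\eta$, a treatment $W\in\{0,1\}$, and potential outcomes $Y^{(0)},Y^{(1)}$. Given $X$, the last three variables are independent, with $\mathbb P(W=1\mid X)=\pi(X)$ and $\mathbb E[Y^{(w)}\mid X]=\mu_w(X)$. We write $\pi_1=\pi$ and $\pi_0=1-\pi$.

■ **Outcome models.** In the *Gaussian* model, $Y^{(w)}\mid X\sim\mathcal N(\mu_w(X),1)$, as in the benchmark of Hill (2011). In the *binary* model, $Y^{(w)}\in\{-1,1\}$. Factual data do not identify the dependence between the two outcomes, so their conditional independence is part of the definition of the target.

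■ **Parameter space.** Fix $0<\alpha_0\le\alpha_1$, $\beta>0$, $\kappa\in(0,1/2)$ and $L\ge1$. The ordering of the $\alpha_w$ only names the arms. The set $\Theta$ contains all $\theta=\{\mu_0,\mu_1,\pi,\eta\}$ such that

$$\tfrac12\le\eta\le2,\qquad \kappa\le\pi\le1-\kappa,\qquad|\mu_w|\le\tfrac12,$$

and $\mu_w$ and $\pi$ lie in the Hölder balls of radius $L$ with exponents $\alpha_w$ and $\beta$. The density $\eta$ is unknown and need not be smooth.

We write $\mathbb P_\theta$ for the law of an observational record $(X,W,Y)$, where $Y=Y^{(W)}$. We write $\mathbb Q_\theta$ for the law of a labeled subject $(X,Y^{(0)},Y^{(1)})$.

### 2.2. Faithful Synthesis

A *synthesizer* $\mathcal S$ is a randomized map from $n$ records to $m$ labeled subjects. It may depend on $\Theta$ but not on $\theta$. The best achievable error is

$$\mathfrak D(n,m)=\inf_{\mathcal S}\sup_{\theta\in\Theta}\mathrm{TV}\big(\mathcal S\,\mathbb P_\theta^{\otimes n},\,\mathbb Q_\theta^{\otimes m}\big).$$

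Throughout, $m=\lceil n^\gamma\rceil$ for a fixed $\gamma>0$.

■ **Consequence for validation.** Consider any rule that uses $m$ labeled subjects to score, test or select models trained on separate data. Running it on the output of $\mathcal S$ changes the probability of each of its conclusions by at most the total variation distance above.

## 3. Benchmark Synthesis via Outliers

The procedure has the following outline.

> **Input:** $n$ observational records.
>
> 1. **Step 1: Local plug-ins.** Set aside some records as *anchors*. Give each anchor its own nuisance estimates, computed from nearby records.
> 2. **Step 2: Selection and relabeling.** Let each anchor emit at most one labeled subject.
>
> **Output:** $m$ of the emitted subjects, chosen and ordered at random.

If too few subjects are emitted, the output is arbitrary. Fix a small $\varepsilon\in(0,1/4)$. Let $N=n^{1-\varepsilon}$, and choose $h$ with $1/h$ an integer and $h^d\asymp n^{-1+2\varepsilon}$. Constants may depend on $\Theta$, $\gamma$ and $\varepsilon$. All proofs are in the Appendix.

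### 3.1. Step 1: Local Plug-ins

**Lemma 1.** *Up to an error $o(1)$ in total variation, uniformly in $\theta$, the data yield a Poisson$(N)$ number of i.i.d. anchors from $\mathbb P_\theta$, each with its own auxiliary variables. These are independent across anchors. Given an anchor's feature $x$, its pair $(W,Y)$ and the following two groups are independent.*

*(a) Weights $\hat A_0,\hat A_1\in[0,\kappa^{-1}+\varepsilon]$ with $\pi_w(x)\,\mathbb E[\hat A_w\mid x]=1+O(h^\beta)$.*

*(b) In the Gaussian model, variables $G_0,G_1,G_0',G_1'$. Given $x$ and the locations $\mathcal L$ of the records used to compute them, they are independent, and $G_w,G_w'\sim\mathcal N(\tilde\mu_w,\varepsilon)$. Here $\tilde\mu_w=\tilde\mu_w(x,\mathcal L)=\mu_w(x)+O(h^{\alpha_w})$. In the binary model, this group consists of two independent signs with means $\mu_w(x)+O(h^{\alpha_w})$.*

The *imputed outcome* of arm $w$ is $G'_w+\mathcal N(0,1-\varepsilon)$ in the Gaussian model, and the corresponding sign in the binary model.

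### 3.2. Step 2: Selection and Relabeling

We use one of three rules, depending on the smoothness levels.

■ **Rule A (imputation).** Keep each anchor with probability $2m/N$, and impute both outcomes.

■ **Rule B (copying).** Keep each control anchor with probability $2m\hat A_0/N$. Report its factual outcome as $Y^{(0)}$, and impute $Y^{(1)}$.

■ **Rule C (amplification, Gaussian model).** Compute the residual $R=(Y-G_W)/\sqrt{1+\varepsilon}$, and put $\rho=\sqrt{(1+\varepsilon)/(1-\varepsilon)}$. The rule converts $R$ into a pair of synthetic residuals $z=(z_0,z_1)$. Define

$$u(z)=\gamma-\frac{|z|^2}{2\log n},\qquad D=\{z:u(z)\ge-\varepsilon\},\qquad \bar z_w=z_w\mathbf 1\{u(z)>(1-3\varepsilon)a_w\}.$$

A real benchmark has about $n^{u(z)}$ subjects with residuals near $z$. The vector $\bar z$ retains the coordinates in which that many subjects could reveal the plug-in bias. Define a weight $\omega_w$ and a source residual $f_w$ as follows.

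| Region | $\omega_w(z)$ | $f_w(z)$ |
|---|---|---|
| Core: $u(z)>(1-3\varepsilon)b$ | $1$ | $\rho\hat A_w\bar z_w$ |
| Outside the core, $\bar z\ne0$ | $\hat A_w\lvert\bar z_w\rvert/\lVert\bar z\rVert_1$ | $\rho\,\mathrm{sign}(\bar z_w)\lVert\bar z\rVert_1$ |
| Outside the core, $\bar z=0$ | $\hat A_w/2$ | $0$ |

Let $\varphi$ denote the standard normal density in one or two dimensions. The anchor draws $z\in D$ from the sub-probability density

$$k(z)=\frac{2m}{N}\,\omega_W(z)\,\frac{\varphi(z)}{\varphi(R)}\cdot\frac12\mathbf 1\{|R-f_W(z)|\le1\},\tag{3}$$

and emits $(X,\;G_0'+\sqrt{1-\varepsilon}\,z_0,\;G_1'+\sqrt{1-\varepsilon}\,z_1)$. With the remaining probability it emits nothing.

### 3.3. Relation to Influence Functions

Here is an informal account of Rule C. The usual influence function multiplies a treated residual $R\sim\mathcal N(\delta,1)$ by $1/\pi$. This gives the mean $\delta/\pi$ required in (2), but it raises the variance to $1/\pi^2$, which would expose the sample at once.

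Suppose instead that we keep $R$ with probability proportional to $\varphi(\pi R)/\varphi(R)$. The retained residuals have law $\mathcal N(\delta/\pi^2,1/\pi^2)$. *Multiplying* them by $\pi$ gives $\mathcal N(\delta/\pi,1)$, which has both the right mean and the right variance.

The cost is that a synthetic residual $z$ uses up a real residual of size $z/\pi$. When $\pi=\kappa$, the demand at level $u$ is $n^u$ and the supply is $n^{1-(\gamma-u)/\kappa^2}$. This is how overlap enters the exponent.

### 3.4. Faithfulness and Optimality

**Theorem 1.** *In the Gaussian model, with $\gamma_G$ as in (1),*

$$\textbf{(Faithfulness)}\quad\mathfrak D(n,m)\to0\quad\text{if }\gamma<\gamma_G,$$

$$\textbf{(Optimality)}\quad\mathfrak D(n,m)\to1\quad\text{if }\gamma>\gamma_G.$$

*The first limit is attained by Rule B or Rule C, with $\varepsilon$ small enough.*

The next theorem shows what is lost without outliers, and what is lost without selection.

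**Theorem 2.** *(a) In the binary model, the same two limits hold with $\gamma_G$ replaced by*

$$\gamma_B=1\wedge\mathrm{median}(a_0,a_1,b),$$

*and the first is attained by Rule A or Rule B.*

*(b) In either model, suppose that the output features must be those of the first $m$ records. If $a_0<\gamma\le1$, then the worst-case total variation error of every such synthesizer tends to $1$.*

Part (b) covers plug-in simulation at held-out features. It also covers any imputation of counterfactuals for a fixed validation set, even one that is allowed to alter the factual outcomes.

## 4. Exposing a Synthetic Benchmark

The converse rests on one observation. A tester who knows $\theta$ can estimate how many real records stand behind a group of synthetic subjects, which arms they came from, and how large their residuals were.

■ **The prior.** Fix a small $\varepsilon>0$. Divide the cube into $k=\lceil n^{(1+\varepsilon)/d}\rceil^d$ equal cubic cells. Let $g$ and $\tilde g$ be fixed smooth $[0,1]$-valued bumps, supported inside the open unit cube and rescaled to every cell. We require $\tilde g=1$ on the support of $g$, and $g=1$ on a central cube called the *plateau*.

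Each cell receives independent variables $(\xi,s_0,s_1,t)$:

- $\xi$ has density $\varrho(\xi)\propto(\xi-\frac34)^4(\frac54-\xi)^4$ on $[\frac34,\frac54]$, so $\mathbb E\xi=1$.
- $s_w$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.
- $t$ is a uniform sign.

Put $\delta_w=c\,k^{-\alpha_w/d}$, $\delta_\pi=c\,k^{-\beta/d}$ and $p=\kappa+\delta_\pi$. On each cell, set

$$\mu_w=\delta_ws_wg,\qquad \pi=1-p+\delta_\pi t\tilde g,\qquad \eta=\xi/\bar\xi,$$

where $\bar\xi$ is the average of $\xi$ over the cells. For small $c$ and large $n$, every such $\theta$ belongs to $\Theta$.

We give the synthesizer a Poisson sample of records whose feature intensity is $2n\xi$. With probability tending to one it has at least $n$ records, and $n$ of them chosen at random are then i.i.d. from $\mathbb P_\theta$. It therefore suffices to prove the converse for this sample. Given the sample, the variables of different cells remain independent.

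■ **Probes.** Let $\lambda=2n/k$ and $\Gamma(\xi)=\varrho(\xi)e^{-\lambda\xi}$. For a cell containing $r$ records, write $g_i=g(X_i)$, $\tilde g_i=\tilde g(X_i)$, and

$$S_w=\sum_{i:W_i=w}g_iY_i,\qquad V=\sum_{i:W_i=0}g_i^2.$$

Call the cell *regular* if $r\le J=\lceil2/\varepsilon\rceil$ and all its outcomes satisfy $|Y_i|\le2\sqrt{\log n}$.

For $y=(y_0,y_1)$, let $\mathbb E_y$ denote expectation under the cell's prior, reweighted by $\xi$ times the likelihood of the outcomes $y$ on the plateau. This describes the cell of a real labeled subject with outcomes $y$.

**Lemma 2.** *The following identities hold up to $O(n^{-c'})$ for some $c'>0$, uniformly over regular cells and over $|y_0|,|y_1|\le2\sqrt{\log n}$. The row for $\chi$ concerns the Gaussian model only.*

| Probe | Posterior mean | Mean under $\mathbb E_y$ |
|---|---|---|
| $\psi_1=-(\xi\Gamma)'/\Gamma$ | $r$ | $1$ |
| $\psi_2=(\xi^2\Gamma)''/\Gamma$ | $r(r-1)$ | $0$ |
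| $\sigma_w=2s_w/\delta_w$ | $S_w$ | $y_w$ |
| $\chi=4(2s_0^2-1)/\delta_0^2$ | $S_0^2-V$ | $y_0^2-1$ |
| $\tau=p(1-p)t/\delta_\pi$ | $\sum_i\tilde g_i(W_i-1+p)$ | $0$ |
| $\nu=p\psi_1-\tau$ | $\sum_{i:W_i=0}\tilde g_i+p\sum_i(1-\tilde g_i)$ | $p$ |

*The variables $\xi,s_0,s_1,t$ are independent under both laws. On regular cells, the posterior density is at most a constant times the prior density. Under the prior, $\mathbb E\psi_j^2=O(1)$.*

Thus $\psi_1$ counts records, $\psi_2$ counts pairs of records, and $\nu$ counts controls. A combination of probes that is positive for real subjects, but nonpositive for almost every cell of the data, exposes all synthesizers at once.

**Lemma 3.** *Let $\gamma\le1$ and $B\subset[-2\sqrt{\log n},2\sqrt{\log n}]^2$. Let $M$ be $m$ times the probability that $(Y^{(0)},Y^{(1)})\in B$ when $\mu_0=\mu_1=0$. Suppose that $M\to\infty$, and that a function $\Phi(\xi,s_0,s_1,t)$ satisfies:*

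1. *$\mathbb E\Phi^2=o(M)$ under the prior.*
2. *$\mathbb E_y\Phi\ge1/3$ for all $y\in B$.*
3. *On regular cells, the posterior mean of $\Phi$ is at most $o(1)$, uniformly, except in $o_{\mathbb P}(M/\log n)$ cells where it is at most $\log n$.*

*Then $\mathfrak D(n,m)\to1$.*

Appendix D constructs such a function $\Phi$ for each of the last four terms of (1).

## 5. Equally Smooth Arms: A Case Study

### 5.1. The Regimes

Let $a_0=a_1=a<1$. Theorems 1 and 2 give the following exponents.

| Setting | Exponent |
|---|---|
| Prescribed subjects | at most $a$ |
| Binary outcomes, any $\beta$ | $a$ |
| Gaussian outcomes, $b\le a$ | $\min\{a+b,\;a+\kappa^2(1-a)\}$ |
| Gaussian outcomes, $b\ge1$ | $\min\{2a,\;(1+a)/2\}$ |

Take Lipschitz regressions in dimension four, so that $a=1/2$. With a Lipschitz propensity score, the Gaussian exponent is $0.505$ at $\kappa=0.1$ and $0.58$ at $\kappa=0.4$. With $\beta\ge2$ it is $0.75$.

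### 5.2. Discussion

The term $a_0+b$ is the familiar product of the outcome and propensity biases. For synthesis, it can be reached only while the supply of outliers lasts, and with binary outcomes it gives no benefit. In general, $\gamma_G>\gamma_B$ exactly when $\mathrm{median}(a_0,a_1,b)<1\wedge2a_0$. In both models, the exponent equals one exactly when at least two of $\alpha_0,\alpha_1,\beta$ are at least $d/2$.

Our results identify exponents and leave subpolynomial factors open. Rule C uses the smoothness levels and the exact Gaussian noise law, including its far tails. It establishes what is possible in principle, and we make no claim about its performance at practical sample sizes.

## Appendix A. Proof of Lemma 1

■ **Interpolation.** Fix an integer $q\ge\alpha_1\vee\beta$, and a tensor grid with $q+1$ interior nodes per axis of the unit cube. Surround the nodes by small disjoint boxes. By continuity, interpolation by polynomials of coordinatewise degree at most $q$ is well posed for every choice of one point per box, with uniformly bounded weights.

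Rescale these boxes to each cube of the partition of side $h$. For $x$ in such a cube and one point $x_i$ in each of its boxes, we obtain known weights $l_i$. By Taylor's theorem,

$$\sum_i|l_i|\le C,\qquad\sum_il_if(x_i)=f(x)+O(h^s)$$

for $f=\mu_w$ with $s=\alpha_w$, and for $f=\pi$ with $s=\beta$. An *interpolant* is the sum $\sum_il_iY_i$, or $\sum_il_iW_i$, computed from one fresh record per box.

■ **Supply of records.** Take the anchors from the first half of the data. Split the second half into three parts. Use the controls of the first part for $\mu_0$, the treated records of the second for $\mu_1$, and all records of the third for $\pi$.

By Chernoff bounds, with probability $1-o(1)$, every cube has $O(n^\varepsilon)$ anchors and every box has at least $cn^{2\varepsilon}$ usable records in each part. Let $j=\lceil n^{\varepsilon/8}\rceil$. Each anchor will request $O(j^3)$ records per box, so on this event no box runs out.

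We may therefore extend the records of each box and part to an infinite i.i.d. sequence from their conditional law. This changes the procedure with probability $o(1)$. Giving disjoint portions of these sequences to different anchors yields the stated independence.

■ **Outcomes.** Average $j$ outcome interpolants from arm $w$. In the Gaussian model, given the locations, the average is normal. Its mean is $\tilde\mu_w=\mu_w(x)+O(h^{\alpha_w})$, and its variance is known and $O(1/j)$. Add independent noise to bring the variance to $\varepsilon/2$. Adding and subtracting one further $\mathcal N(0,\varepsilon/2)$ variable gives the independent pair $G_w,G_w'$.

In the binary model, clip the average to $[-1,1]$ and draw a sign with that mean. By Hoeffding's inequality, clipping changes the mean by $O(e^{-cj})$.

■ **Weights.** Average $j$ treatment interpolants, clip to $[0,1]$, and toss a coin with that probability. Repeating this gives coins that are i.i.d. given $x$ and equal $w$ with probability $\pi_w(x)+O(h^\beta)$.

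The waiting time for a coin equal to $w$, truncated at $j$, has mean $1/\pi_w(x)+O(h^\beta)$ and a geometric tail. Let $\hat A_w$ be the average of $j$ such waiting times, clipped at $\kappa^{-1}+\varepsilon$. By a Chernoff bound, this clipping changes the mean by $O(je^{-cj})$. ∎

## Appendix B. Faithfulness in Theorems 1 and 2(a)

By Lemma 1, we may treat the emitted subjects as a Poisson process, with some intensity $\Lambda$. Let $\Lambda^*$ be $2m$ times the density of $\mathbb Q_\theta$. A Poisson process with intensity $\Lambda^*$ supplies $m$ i.i.d. draws from $\mathbb Q_\theta$ with probability $1-o(1)$.

The Hellinger affinity of the two processes is $e^{-\mathcal H/2}$, where

$$\mathcal H=\int\big(\sqrt\Lambda-\sqrt{\Lambda^*}\big)^2.$$

It thus suffices to prove $\mathcal H\to0$ uniformly in $\theta$. By convexity, we may condition on $\mathcal L$ when bounding $\mathcal H$. Note that

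$$h^{2\alpha_w}\asymp n^{-(1-2\varepsilon)a_w},\qquad h^{2\beta}\asymp n^{-(1-2\varepsilon)b}.$$

■ **Rules A and B.** An imputed outcome has squared Hellinger distance $O(h^{2\alpha_w})$ from a real one. Rule A has feature intensity exactly $2m\eta$, so $\mathcal H=O(mh^{2\alpha_0})$.

Rule B has feature intensity $2m\eta\,(1+O(h^\beta))$, and its control outcome has the exact conditional law. Hence $\mathcal H=O(mh^{2\beta}+mh^{2\alpha_1})$.

For small $\varepsilon$, Rule A therefore works when $\gamma<1\wedge a_0$, and Rule B works when $\gamma<1\wedge a_1\wedge b$. The median equals $a_0\vee(a_1\wedge b)$, so this proves faithfulness in Theorem 2(a).

For Theorem 1, Rule B covers the case $\gamma<a_1\wedge b$. It remains to analyze Rule C when

$$\gamma<\min\Big\{1,\;a_0+b,\;2a_0,\;\frac{1+a_1}2,\;\kappa^2+(1-\kappa^2)v\Big\},\qquad v=a_0\vee b.\tag{4}$$

■ **Rule C is well defined.** On $D$ we have $m\varphi(z)\asymp n^{u(z)}$, $\omega_w=O(1)$ and $f_w=O(\sqrt{\log n})$. Hence

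$$k(z)\le n^{E-1+\varepsilon+o(1)},\qquad E=u(z)+\frac{f_W(z)^2}{2\log n}.$$

Since $|z|^2/(2\log n)=\gamma-u$, there are four cases.

- If $\bar z=0$, then $E\le\gamma$.
- Outside the core, if one coordinate of $\bar z$ is nonzero, then $u>0$ and $E\le u+\rho^2(\gamma-u)\le\rho^2\gamma$.
- Outside the core, if both coordinates are nonzero, then $u>(1-3\varepsilon)a_1$ and $E\le u+2\rho^2(\gamma-u)$.
- In the core, if $\bar z\neq0$, then $u>(1-3\varepsilon)v$ and $E\le u+\rho^2(\kappa^{-1}+\varepsilon)^2(\gamma-u)$.

The last two bounds decrease in $u$, so we may replace $u$ by its lower limit. As $\varepsilon\to0$, the four bounds then tend to

$$\gamma,\qquad\gamma,\qquad2\gamma-a_1,\qquad v+(\gamma-v)/\kappa^2.$$

All are below one by (4). For small $\varepsilon$ we thus have $E\le1-2\varepsilon$. The area of $D$ is $O(\log n)$, so $\int_Dk\le1$ for all large $n$, whatever the data.

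■ **Rule C is accurate.** Condition on $x$ and $\mathcal L$, and let

$$\Delta_w=\frac{\mu_w(x)-\tilde\mu_w}{\sqrt{1-\varepsilon}}=O(h^{\alpha_w}).$$

Given $W=w$, we have $R\sim\mathcal N(\Delta_w/\rho,1)$, independently of the weights. The pair $G'$ is independent of everything used to draw $z$. The random map $z\mapsto G'+\sqrt{1-\varepsilon}\,z$ sends $\mathcal N(\Delta,I)$ to the true law of the two outcomes. By data processing, it suffices to compare the intensity of $(x,z)$ with $2m\eta(x)\varphi(z-\Delta)$.

Integrating (3) over $(W,R,\hat A)$ shows that the intensity of $(x,z)$ on $D$ is $2m\eta(x)\varphi(z)F(z)$. Here, with $U$ uniform on $[-1,1]$,

$$\begin{aligned}F(z)&=\sum_w\pi_w(x)\,\mathbb E\Big[\omega_w\exp\Big(\frac{\Delta_w(f_w+U)}\rho-\frac{\Delta_w^2}{2\rho^2}\Big)\Big]\\&=\sum_w\pi_w(x)\,\mathbb E\Big[\omega_w\Big(1+\frac{\Delta_wf_w}{\rho}\Big)\Big]+O(h^{2\alpha_0}\log n).\end{aligned}$$

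In every region, $\omega_wf_w=\rho\hat A_w\bar z_w$. The linear term is therefore $\Delta\cdot\bar z+O(h^{\alpha_0+\beta}\sqrt{\log n})$. The constant term $\sum_w\pi_w\mathbb E\omega_w$ is exactly $1$ in the core, and is $1+O(h^\beta)$ outside it.

The target ratio on $D$ is

$$F^*(z)=\frac{\varphi(z-\Delta)}{\varphi(z)}=1+\Delta\cdot z+O(h^{2\alpha_0}\log n),$$

which is at least $1/2$ for large $n$. Consequently, $m\varphi(z)(\sqrt F-\sqrt{F^*})^2$ is at most a constant times

$$n^{u}\log^2n\,\Big[h^{4\alpha_0}+h^{2\alpha_0+2\beta}+h^{2\beta}\mathbf 1\{u\le(1-3\varepsilon)b\}+\sum_wh^{2\alpha_w}\mathbf 1\{u\le(1-3\varepsilon)a_w\}\Big].$$

For small $\varepsilon$, the first two terms are polynomially small, by (4) and $u\le\gamma$. The others are $O(n^{-\varepsilon b}\log^2n)$ and $O(n^{-\varepsilon a_w}\log^2n)$. The integral over $D$ therefore tends to zero.

Outside $D$, the target has mass $2m\,\mathbb P\big(|\mathcal N(\Delta,I)|^2>2(\gamma+\varepsilon)\log n\big)=O(n^{-\varepsilon})$. Hence $\mathcal H\to0$. ∎

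## Appendix C. Proofs of Lemmas 2 and 3

■ **Proof of Lemma 2.** The likelihood of a cell is a product of four factors, one for each of $\xi,s_0,s_1,t$. The weight defining $\mathbb E_y$ factors in the same way. This gives independence.

The factor for $\xi$ is $e^{-\lambda\xi}\xi^r$. On a regular cell it varies by a bounded ratio, and the other factors vary by a ratio $1+o(1)$. This gives the bound on the posterior density.

The density $\varrho$ vanishes to fourth order at both endpoints, and $\psi_j$ has poles of order at most two there. Hence $\mathbb E\psi_j^2=O(1)$, and integration by parts produces no boundary terms. For $j=1,2$ it gives

$$\int\psi_j\Gamma\xi^r=r(r-1)\cdots(r-j+1)\int\Gamma\xi^r,$$

$$\mathbb E_y\psi_j=\mathbb E[\xi\psi_j]=\int\xi^j\Gamma\,(\xi e^{\lambda\xi})^{(j)}=\mathbb E\big[\xi^j(\lambda^j\xi+j\lambda^{j-1})\big].$$

Since $\lambda=O(n^{-\varepsilon})$, the first two rows follow.

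In the Gaussian model, the factor for $s_0$ is $\exp(\delta_0s_0S_0-\delta_0^2s_0^2V/2)$. Put $A=e^{-\delta_0^2V/2}\cosh(\delta_0S_0)$. The posterior means of $s_0$ and $2s_0^2-1$ are, respectively,

$$\frac{A\tanh(\delta_0S_0)}{1+A}=\frac{\delta_0S_0}2+O(\delta_0^3\log^2n),\qquad\frac{A-1}{A+1}=\frac{\delta_0^2(S_0^2-V)}4+O(\delta_0^4\log^2n).$$

The calculation for $s_1$ is the same. In the binary model, the factor is $1+\delta_ws_wS_w+O(\delta_w^2)$, which gives the same row for $\sigma_w$. The means under $\mathbb E_y$ are the special case of one outcome per arm with $g=1$.

The factor for $t$ is proportional to

$$\prod_i\Big(1+\frac{\delta_\pi t\,\tilde g_i(W_i-1+p)}{p(1-p)}\Big).$$

Expanding to first order gives the posterior mean of $\tau$. Under $\mathbb E_y$, the sign $t$ remains uniform. The row for $\nu$ follows by linearity. ∎

■ **Proof of Lemma 3.** Let $v_0$ be the relative volume of the plateau, and let $\Phi_c$ be the value of $\Phi$ in cell $c$. Given $m$ labeled subjects, let $I$ index those that lie on a plateau and have outcomes in $B$. Write $c(i)$ for the cell of subject $i$. Define the event

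$$\mathcal A=\Big\{|I|\ge\frac{v_0M}2,\quad\text{no cell has more than }J\text{ subjects},\quad\frac1{|I|}\sum_{i\in I}\Phi_{c(i)}\ge\frac14\Big\}.$$

For each value of the cell variables, the total variation error is at least the difference between the real and synthetic probabilities of $\mathcal A$. We average this difference over the prior.

*Real subjects.* Some cell has more than $J$ subjects with probability $O(k\lambda^{J+1})=o(1)$. A subject in cell $c$ belongs to $I$ with probability $w_c=(1+o(1))v_0M/m$, uniformly, because $\delta_w\sqrt{\log n}\to0$. Thus $|I|/(v_0M)\to1$ in probability.

Given the cell variables, $(v_0M)^{-1}\sum_{i\in I}\Phi_{c(i)}$ has variance at most $C(Mk)^{-1}\sum_c\Phi_c^2=o_{\mathbb P}(1)$. Its mean is

$$\frac1{\bar\xi}\cdot\frac1k\sum_c\xi_c\,\frac{mw_c}{v_0M}\,\Phi_c.$$

The summands are i.i.d., with variance $O(\mathbb E\Phi^2)=o(k)$. Their expectation is at least $1/3-o(1)$, by integrating condition 2 over $B$. Also $\bar\xi\to1$ in probability. Hence $\mathcal A$ has probability tending to one.

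*Synthetic subjects.* By union bounds, all cells of the data are regular with probability $1-o(1)$. Condition on the data and the output, and suppose that the first two requirements of $\mathcal A$ hold. The output is a randomized function of the data, so the cell variables still have their product posterior.

By condition 3, the average in $\mathcal A$ has conditional mean at most

$$o(1)+\frac{J\log n\cdot o_{\mathbb P}(M/\log n)}{v_0M/2}=o_{\mathbb P}(1).$$

By Lemma 2 and condition 1, its conditional variance is at most $CJ\,\mathbb E\Phi^2/|I|=o(1)$. Chebyshev's inequality shows that $\mathcal A$ has probability tending to zero, uniformly over synthesizers. ∎

## Appendix D. Optimality in Theorems 1 and 2(a)

■ **The bound $\gamma\le1$.** Suppose $\gamma>1$, and fix an integer $K$. Consider the constant regressions $\mu_0\equiv jn^{-(1+\gamma)/4}$ for $j=1,\dots,K$, with the other parameters fixed. The laws of the $n$ records merge in total variation. The laws of $m$ labeled subjects concentrate on disjoint events, defined by the sample mean of $Y^{(0)}$. Therefore $\liminf\mathfrak D\ge1-1/K$ for every $K$, in both models.

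From now on, $\gamma\le1$. We verify the conditions of Lemma 3, taking $\varepsilon$ small and $n$ large. We omit the polynomially small errors of Lemma 2, which are only ever multiplied by powers of $\log n$. Condition 1 will follow from

$$\delta_w^{-2}\asymp n^{(1+\varepsilon)a_w},\qquad\delta_\pi^{-2}\asymp n^{(1+\varepsilon)b}.$$

We also use $p<1/2$. Tests 1 to 5 concern the Gaussian model.

■ **Test 1: $\gamma>a_0+b$.** Take

$$\Phi=\sigma_0(1-p+\tau)-\psi_2\log n,\qquad B=[1,2]^2.$$

Then $M\asymp m$, $\mathbb E\Phi^2=O(\delta_0^{-2}\delta_\pi^{-2})=o(M)$, and $\mathbb E_y\Phi=(1-p)y_0\ge1/2$. The posterior mean is

$$S_0\Big(1-p+\sum_i\tilde g_i(W_i-1+p)\Big)-r(r-1)\log n.$$

If $r\le1$ and $S_0\ne0$, the cell holds one control with $\tilde g_i=1$, so the bracket vanishes. If $r\ge2$, the first term is $O(\sqrt{\log n})$ and the expression is negative.

■ **Test 2: $\gamma>(2a_0)\vee a_1$.** Take

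$$\Phi=\sigma_1-(\chi+\psi_1)\log n,\qquad B=[0,1/\log n]\times[1,2].$$

Then $M\asymp m/\log n$ and $\mathbb E\Phi^2=O(\delta_1^{-2}+\delta_0^{-4}\log^2n)=o(M)$. Also $\mathbb E_y\Phi=y_1-y_0^2\log n\ge1-o(1)$.

The posterior mean is $S_1-(S_0^2+r-V)\log n$. If the cell has $r_1$ treated records, then $r-V\ge r_1$ and $S_1\le2r_1\sqrt{\log n}$. The posterior mean is therefore nonpositive.

■ **Test 3: $\gamma>(2a_0)\vee b$.** Take $\Phi=-\chi-\nu$, with $B$ as in Test 2. Then $\mathbb E\Phi^2=O(\delta_0^{-4}+\delta_\pi^{-2})=o(M)$, and $\mathbb E_y\Phi=1-y_0^2-p\ge1/2-o(1)$. The posterior mean is at most $V-\sum_{i:W_i=0}\tilde g_i\le0$.

Tests 2 and 3 together cover every $\gamma>(2a_0)\vee(a_1\wedge b)$.

■ **Test 4: $\gamma>(1+a_1)/2$.** Choose $u$ with $a_1<u<2\gamma-1$, so that $u<\gamma$. Take

$$T=\sqrt{(\gamma-u)\log n},\quad H=2T-1,\quad\Phi=\sigma_0+\sigma_1-H\psi_1,\quad B=[T,T+1]^2.$$

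Then $M=n^{u+o(1)}$, $\mathbb E\Phi^2=O(\delta_1^{-2})=o(M)$, and $\mathbb E_y\Phi\ge1$.

The posterior mean is $\sum_i(g_iY_i-H)$. It is at most $\log n$, and it is nonpositive unless the cell contains an outcome above $H$. The expected number of such outcomes is $n^{1-2(\gamma-u)+o(1)}$. This is $o(M/\log n)$ because $u<2\gamma-1$.

■ **Test 5: $\gamma>\kappa^2+(1-\kappa^2)(a_0\vee b)$.** Choose $u$ with $a_0\vee b<u<(\gamma-\kappa^2)/(1-\kappa^2)$, so that $u<\gamma$. Take

$$T=\sqrt{2(\gamma-u)\log n},\quad H=\frac{T-1}\kappa,\quad\Phi=\sigma_0-H\nu,\quad B=[T,T+1]\times[0,1].$$

Then $M=n^{u+o(1)}$ and $\mathbb E\Phi^2=O(\delta_0^{-2}+\delta_\pi^{-2}\log n)=o(M)$. Also $\mathbb E_y\Phi\ge T-Hp=1-o(1)$.

The posterior mean is at most $\sum_{i:W_i=0}(g_iY_i-H\tilde g_i)$. This is at most $\log n$, and it is nonpositive unless some outcome in the cell exceeds $H$. The expected number of such outcomes is $n^{1-(\gamma-u)/\kappa^2+o(1)}$. By the choice of $u$, this is $o(M/\log n)$.

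This completes the proof of Theorem 1. ∎

■ **Binary outcomes.** The median also equals $a_1\wedge(a_0\vee b)$. Take $B=\{(1,1)\}$, so that $M=m/4$.

If $\gamma>a_1$, use $\Phi=\sigma_0+\sigma_1-\psi_1$. If $\gamma>a_0\vee b$, use $\Phi=\sigma_0-\nu$. In both cases $\mathbb E\Phi^2=o(M)$, and the means under $\mathbb E_y$ are $1$ and $1-p$, respectively. The posterior means are those of Tests 4 and 5 with $H=1$. They are nonpositive, since no outcome exceeds one. This proves Theorem 2(a). ∎

## Appendix E. Proof of Theorem 2(b)

Take $\eta\equiv1$, $\pi\equiv1/2$ and $\mu_1\equiv0$. Draw $\mu_0$ as in Section 4, with $(1+\varepsilon)a_0<\gamma$. No Poisson sample is needed here: given the $n$ records, the variables $s_0$ are independent across cells, and the posterior mean of $\sigma_0$ is as in Lemma 2.

Let $Y'_i$ be the reported control outcome of subject $i$, and let $v_1$ be the average of $g^2$ over a cell. Define

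$$U_1=\frac1m\sum_{i\le m}\sigma_{0,c(i)}\,g_iY_i',\qquad U_2=\frac1m\sum_{i\le m}g_i^2Y_i'^2.$$

For real labeled subjects, both converge in probability to $v_1$, because $\mathbb E[2s_0^2]=1$ and $m\delta_0^2\to\infty$.

Now suppose that the features are those of the first $m$ records. All cells are regular with probability $1-o(1)$. All but a fraction $O_{\mathbb P}(n^{-\varepsilon})$ of these $m$ records are alone in their cells, and each is a control with probability $1/2$. Hence $m^{-1}\sum_{i\le m}S_{0,c(i)}^2\to v_1/2$ in probability.

Condition on the data and the output, and suppose that $U_2\le1.1v_1$. By the Cauchy–Schwarz inequality, the conditional mean of $U_1$ is at most $\sqrt{0.55}\,v_1+o_{\mathbb P}(1)$. Its conditional variance is at most $4JU_2/(m\delta_0^2)=o(1)$.

The event $\{U_1\ge0.9v_1,\;U_2\le1.1v_1\}$ therefore has probability tending to one for real subjects and to zero for synthetic ones. ∎
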